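# An elementary proof of a generic uniqueness bound for the decomposition of a third-order tensor in rank-(L,L,1) terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nion and De Lathauwer stated that the decomposition of an $I\times J\times K$ tensor in $R$ rank-$(L,L,1)$ terms, $L\le\min(I,J)$, is generically unique if $R\le K$ and $C_I^{L+1}C_J^{L+1}\ge C_{R+L}^{L+1}-R$, where $C_n^k$ is the binomial coefficient. In this paper, we give a short and self-contained proof of this theorem, over the real and the complex numbers. The main step is one matrix inversion, which shows that the exceptional factor matrices depend on too few parameters to have positive measure. No rank-detecting mapping and no algebraic geometry are needed. Our proof concerns uniqueness. It does not establish the linear independence assumption behind the simultaneous diagonalization algorithm of the same authors.

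**Key words.** Third-Order Tensor, Block Component Decomposition, Generic Uniqueness, Low-Rank Matrices.

**AMS subject classifications.** 15A03, 15A69

## 1 Introduction

In signal separation and data analysis, a three-way array is often modelled as a sum of simple terms, one for each source. The terms can be interpreted only if the array determines them. The PARAFAC model uses rank-1 terms. The Block Component Decomposition in rank-$(L,L,1)$ terms, or BCD-$(L,L,1)$, uses outer products of a rank-$L$ matrix and a vector [4].

The main theorem of Nion and De Lathauwer [12, Theorem 9.5] states that the BCD-$(L,L,1)$ of an $I\times J\times K$ tensor in $R$ terms is generically unique if

$$R\le K\quad\text{and}\quad C_I^{L+1}C_J^{L+1}\ \ge\ C_{R+L}^{L+1}-R. \tag{1}$$

Their derivation uses tensors of order $2L+2$ built from minors. Later work obtained the bound $R\le\min(K,(I-L)(J-L))$, which is a consequence of the trisecant lemma of algebraic geometry (see Section 3.2).

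This paper makes two contributions.

i) We prove the theorem for all parameters that satisfy (1), using only linear algebra and two elementary facts on null sets. The idea is the following. If a combination of the rank-$L$ matrices of the model again has rank at most $L$, then either a direct rank computation gives a contradiction, or we can solve for $IJ$ entries of one factor matrix in terms of its other entries, the second factor matrix and fewer than $IJ$ new parameters.

ii) We show that the same argument handles terms of unequal ranks $L_r$, when $L=\max_r L_r<\min(I,J)$ and $R\le\min(K,(I-L)(J-L))$. Only one factor matrix has to be generic, provided that the other two satisfy explicit rank conditions.

Section 2 collects the prerequisites. Section 3 defines the decomposition and discusses earlier work. Section 4 contains the complete proof, Section 5 treats unequal ranks, and Section 6 concludes.

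**Notation.** The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We write $\mathcal T$ for a tensor, $\mathbf A$ for a matrix and $\mathbf c$ for a vector. The identity matrix of order $L$ is $\mathbf I_L$. The binomial coefficient $C_n^k$ is zero when $n<k$.

## 2 Prerequisites

**Definition 2.1. (Outer product and slices)** *For $\mathbf X\in\mathbb F^{I\times J}$ and $\mathbf c\in\mathbb F^K$, the tensor $\mathbf X\circ\mathbf c$ has entries $x_{ij}c_k$. The slices of $\mathcal T\in\mathbb F^{I\times J\times K}$ are the $K$ matrices obtained by fixing the third index.*

**Definition 2.2. (Generic property)** *A property is generic if it fails only on a null set, i.e., a set of Lebesgue measure zero.*

The zero set of a nonzero polynomial is null. Hence all square submatrices of a generic matrix are nonsingular. We need one more standard fact, the easy case of Sard's theorem.

**Property 2.3.** *If $p<q$, the image of a smooth map from an open subset of $\mathbb F^p$ to $\mathbb F^q$ is null.*

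**Proof.** Since $\mathbb C=\mathbb R^2$, we may take $\mathbb F=\mathbb R$. The domain is a countable union of compact cubes, and the map is Lipschitz on each. Cutting a cube into $n^p$ equal subcubes, we cover its image by $n^p$ balls of radius $O(1/n)$. Their total volume is $O(n^{p-q})$, which tends to zero. ■

## 3 Decomposition in rank-(L,L,1) terms

### 3.1 Algebraic model

Let $1\le L\le\min(I,J)$. A BCD-$(L,L,1)$ is a representation

$$\mathcal T=\sum_{r=1}^R\mathbf X_r\circ\mathbf c_r,\qquad \mathbf X_r=\mathbf A_r\mathbf B_r^T, \tag{2}$$

where $\mathbf A_r\in\mathbb F^{I\times L}$ and $\mathbf B_r\in\mathbb F^{J\times L}$ have rank $L$, and $\mathbf c_r\in\mathbb F^K$. Genericity refers to the factor matrices $\mathbf A=[\mathbf A_1\ \cdots\ \mathbf A_R]$, $\mathbf B=[\mathbf B_1\ \cdots\ \mathbf B_R]$ and $\mathbf C=[\mathbf c_1\ \cdots\ \mathbf c_R]$.

**Definition 3.1. (Uniqueness)** *The decomposition (2) is unique if every representation of $\mathcal T$ as a sum of at most $R$ terms $\mathbf Y\circ\mathbf d$, with $\operatorname{rank}\mathbf Y\le L$, consists of the terms of (2) in some order.*

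A term determines $\mathbf X_r$ and $\mathbf c_r$ up to scaling. The matrix $\mathbf X_r$ determines its factors up to $(\mathbf A_r,\mathbf B_r^T)\mapsto(\mathbf A_r\mathbf F,\mathbf F^{-1}\mathbf B_r^T)$ with $\mathbf F$ nonsingular. Definition 3.1 therefore implies essential uniqueness in the sense of [12].

### 3.2 Earlier work

**The original derivation.** The argument in [12] follows the approach of [3] for PARAFAC. It aims to show that a set $\Omega_L$ of tensors of polarized minors is generically linearly independent under (1). Johnston, Lovitz and Vijayaraghavan [11, Appendix A] gave a counterexample to the key lemma of [3].

The corresponding Lemmas 8.1 and 9.2 of [12] also fail. For $L=2$, $N=3$ and $R=2$, they assert that any 25 independent vectors of $\mathbb C^{27}$ remain independent when $\mathbf u\otimes\mathbf u\otimes\mathbf v$ and $\mathbf u\otimes\mathbf v\otimes\mathbf v$ are added, for generic $\mathbf u,\mathbf v\in\mathbb C^3$. This is false if the 25 vectors lie in the kernel of the functional $\mathbf x\otimes\mathbf y\otimes\mathbf z\mapsto\det[\mathbf x\ \mathbf y\ \mathbf z]$, since all 27 vectors then lie in a hyperplane.

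The independence of $\Omega_L$ is not part of the statement of [12, Theorem 9.5], and we neither use it nor prove it. Guarantees for algorithms of this type, in smaller ranges of $R$, are given in [11] and, for $L=1$, in [2].

**Proofs by algebraic geometry.** Domanov and De Lathauwer proved generic uniqueness for $R\le\min(K,(I-L)(J-L))$ in [8, Theorem 2.16]. For $L=1$, see also [1, 6, 13]. This bound is an instance of their theorem on structured matrix factorizations [7, Theorem 1]. It also follows by applying the generalized trisecant lemma to the variety of matrices of rank at most $L$; see [9, Theorem 4.6.14] and the discussion in [11]. By Lemma 4.2 below, it covers (1) for $R\ge2$, except for one elementary family of cases. This is the shortest earlier route that we know, and its difficulty lies in the geometric theorem.

**The closest argument.** The strategy of parametrizing the exceptional factor matrices, by solving for some of their entries, is that of [6, Section 2], which is reused for block terms in [8]. There the dimension of a Zariski closure is bounded by means of the fiber dimension theorem, and the real case is deduced from the complex one. We choose a parametrization in which the number of parameters is already small enough. As a result, no fibers or Jacobian ranks have to be computed, and both fields are treated at once.

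## 4 Proof of the uniqueness bound

### 4.1 Preliminary Lemmas

The proof is organized around the following condition.

**(P)** *Every combination $\sum_r t_r\mathbf X_r$ with at least two nonzero coefficients has rank greater than $L$.*

The first lemma is known; see [5, Theorem 2.4], and [10] for $L=1$.

**Lemma 4.1** *If $\mathbf C$ has full column rank and (P) holds, then (2) is unique.*

**Proof of Lemma 4.1** The $\mathbf X_r$ are nonzero, so (P) implies that they are linearly independent. Since $\mathbf C$ has full column rank, their span $S$ is also the span of the slices of $\mathcal T$.

Let $\mathcal T=\sum_{r=1}^{R'}\mathbf Y_r\circ\mathbf d_r$, with $R'\le R$ and $\operatorname{rank}\mathbf Y_r\le L$. The span of the $\mathbf Y_r$ contains $S$, which has dimension $R$. Hence $R'=R$ and the $\mathbf Y_r$ form a basis of $S$. By (P), each of them is a multiple of a single $\mathbf X_k$. After reordering, $\mathbf Y_r=\lambda_r\mathbf X_r$ for all $r$. The independence of the $\mathbf X_r$ then gives $\mathbf c_r=\lambda_r\mathbf d_r$, so the terms coincide. ■

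The second lemma removes the binomial coefficients.

**Lemma 4.2** *If $R\ge2$ and $C_I^{L+1}C_J^{L+1}\ge C_{R+L}^{L+1}-R$, then*

$$L<\min(I,J),\quad\text{and}\quad R\le(I-L)(J-L)\ \text{ or }\ RL\le\max(I,J). \tag{3}$$

**Proof of Lemma 4.2** Put $a=I-L$, $b=J-L$ and

$$f(x)=C_{x+L}^{L+1}=\prod_{k=0}^{L}\frac{x+k}{k+1}.$$

This function is strictly increasing for $x\ge0$, and $f(0)=0$. We claim that

$$0<f(R-1)\ \le\ f(R)-R\ \le\ f(a)f(b)\ \le\ f(ab). \tag{4}$$

Pascal's rule gives $f(R)-f(R-1)=C_{R+L-1}^{L}\ge R$, with equality only if $L=1$. The inequality $f(R)-R\le f(a)f(b)$ is the hypothesis. Thus $f(a)f(b)>0$, so $a,b\ge1$. The last inequality holds factor by factor, because

$$(k+1)(ab+k)-(a+k)(b+k)=k(a-1)(b-1)\ge0,$$

and it is an equality only if $\min(a,b)=1$.

If $R>ab$, then $f(R-1)\ge f(ab)$, so the three weak inequalities in (4) are equalities. Hence $R=ab+1$, $L=1$ and $\min(a,b)=1$, which gives $RL=\max(I,J)$. ■

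The third lemma is the main step.

**Lemma 4.3** *If (3) holds, then (P) holds for generic $(\mathbf A,\mathbf B)$.*

**Proof of Lemma 4.3** We consider only pairs $(\mathbf A,\mathbf B)$ in which all square submatrices of $\mathbf A$ and of $\mathbf B$ are nonsingular. A combination has finitely many possible supports, and we may renumber the terms. It therefore suffices to fix $2\le s\le R$ and to show that the pairs for which some matrix

$$\mathbf Y=\sum_{r=1}^{s}t_r\mathbf A_r\mathbf B_r^T,\qquad t_1=1,\quad t_2,\dots,t_s\ne0,$$

has rank at most $L$ form a null set. Write $\mathbf Y=\hat{\mathbf A}\mathbf D\hat{\mathbf B}^T$, where $\hat{\mathbf A}$ and $\hat{\mathbf B}$ hold the first $sL$ columns of $\mathbf A$ and $\mathbf B$, and $\mathbf D=\operatorname{diag}(t_1\mathbf I_L,\dots,t_s\mathbf I_L)$.

*(i) The case $sL\le\max(I,J)$.* Transposing if necessary, assume that $sL\le J$. Then $\mathbf D\hat{\mathbf B}^T$ has full row rank, so

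$$\operatorname{rank}\mathbf Y=\operatorname{rank}\hat{\mathbf A}=\min(I,sL)>L.$$

There are no exceptional pairs in this case.

*(ii) The case $sL>\max(I,J)$.* Now (3) gives $s\le(I-L)(J-L)$. Split off the first $J$ columns:

$$\hat{\mathbf A}=[\mathbf A'\ \ \mathbf A''],\qquad\hat{\mathbf B}=[\mathbf B'\ \ \mathbf B''],\qquad\mathbf D=\operatorname{diag}(\mathbf D',\mathbf D'').$$

The $J\times J$ matrices $\mathbf B'$ and $\mathbf D'$ are nonsingular. If $\operatorname{rank}\mathbf Y\le L$, then some $L$ columns of $\mathbf Y$ span all the others. Hence $\mathbf Y=\mathbf U[\mathbf I_L\ \ \mathbf Z]\mathbf\Pi$, with $\mathbf U\in\mathbb F^{I\times L}$, $\mathbf Z\in\mathbb F^{L\times(J-L)}$ and $\mathbf\Pi$ a permutation matrix. Solving for $\mathbf A'$, we get

$$\mathbf A'=\Big(\mathbf U[\mathbf I_L\ \ \mathbf Z]\mathbf\Pi-\mathbf A''\mathbf D''(\mathbf B'')^T\Big)\Big(\mathbf D'(\mathbf B')^T\Big)^{-1}. \tag{5}$$

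For fixed $\mathbf\Pi$, this expresses the pair $(\mathbf A,\mathbf B)$ as a smooth function of its entries outside $\mathbf A'$ and of $t_2,\dots,t_s,\mathbf U,\mathbf Z$. The function is defined on the open set where $t_2\cdots t_s\det\mathbf B'\ne0$. The $IJ$ entries of $\mathbf A'$ have been replaced by

$$(s-1)+IL+L(J-L)\ =\ IJ-(I-L)(J-L)+s-1\ <\ IJ$$

parameters. By Property 2.3, the image of this function is null. There are finitely many $\mathbf\Pi$, so the exceptional pairs form a null set. ■

For instance, with $I=J=6$, $L=2$ and $s=7$, formula (5) replaces 36 entries by $6+12+8=26$ parameters.

### 4.2 The uniqueness bound

**Theorem 4.4** ([12, Theorem 9.5]) *Let $\mathbb F=\mathbb R$ or $\mathbb C$, and let $1\le L\le\min(I,J)$. If*

$$R\le K\quad\text{and}\quad C_I^{L+1}C_J^{L+1}\ge C_{R+L}^{L+1}-R,$$

*then the decomposition (2) is unique for generic $(\mathbf A,\mathbf B,\mathbf C)$.*

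**Proof of Theorem 4.4** Generically, all $\mathbf A_r$ and $\mathbf B_r$ have rank $L$, and $\mathbf C$ has full column rank because $R\le K$. Condition (P) is vacuous for $R=1$. For $R\ge2$ it holds generically, by Lemmas 4.2 and 4.3. Lemma 4.1 now gives uniqueness. ■

Lemmas 4.1 and 4.3 alone also reprove the bound $R\le\min(K,(I-L)(J-L))$ of [8, Theorem 2.16].

## 5 Generalization to unequal ranks

This section is not needed for Theorem 4.4. We now let $\mathbf A_r$ and $\mathbf B_r$ in (2) have $L_r\ge1$ columns. The deterministic criterion used in the proof is again that of [5, Theorem 2.4].

**Theorem 5.1** *Let $L=\max_rL_r<\min(I,J)$ and $R\le\min(K,(I-L)(J-L))$. Fix any $\mathbf B$ whose square submatrices are all nonsingular, and any $\mathbf C$ of full column rank. Then, for generic $\mathbf A$, every representation $\mathcal T=\sum_{r=1}^R\mathbf Y_r\circ\mathbf d_r$ with $\operatorname{rank}\mathbf Y_r\le L_r$ consists of the terms of (2) in some order.*

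**Proof of Theorem 5.1** Fix a support $G\subseteq\{1,\dots,R\}$ of size $s\ge2$. Put $\ell=\max_{r\in G}L_r$ and $N=\sum_{r\in G}L_r$, so that $N>\ell$. We repeat the proof of Lemma 4.3 with $\ell$ in place of $L$ and $N$ in place of $sL$.

If $N\le J$, step (i) gives $\operatorname{rank}\mathbf Y=\min(I,N)>\ell$. If $N>J$, step (ii) applies, because $s\le R\le(I-\ell)(J-\ell)$. The entries of $\mathbf B$ are now constants and drop out of both sides of the count. Thus, for generic $\mathbf A$, a combination of the $\mathbf X_r$ with nonempty support $G$ has rank at least $\max_{r\in G}L_r$, and strictly more if $|G|\ge2$.

In particular, the $\mathbf X_r$ are independent. As in Lemma 4.1, $\mathbf Y_r=\sum_km_{kr}\mathbf X_k$ for a nonsingular matrix $(m_{kr})$. Some term in the expansion of its determinant is nonzero, so there is a permutation $\pi$ with $m_{\pi(r)r}\ne0$ for all $r$. Hence

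$$L_r\ \ge\ \operatorname{rank}\mathbf Y_r\ \ge\ L_{\pi(r)}.$$

Summing over $r$ shows that all these inequalities are equalities. Each $\mathbf Y_r$ is therefore a multiple of $\mathbf X_{\pi(r)}$, and we conclude as in Lemma 4.1. ■

## 6 Conclusion

We have proved that the BCD-$(L,L,1)$ is generically unique under (1), over $\mathbb R$ and $\mathbb C$. The proof consists of a comparison of spans, a factorwise inequality between binomial coefficients, and the explicit formula (5). The same formula applies to unequal ranks under the hypotheses of Theorem 5.1. Whether (1) also guarantees the generic linear independence of $\Omega_L$, on which the algorithm of [12] relies, is a separate question that this paper does not settle.
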